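# THE PRECISION REQUIRED BY A HYBRID PROJECTION ALGORITHM WITH TWO HALF-SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Liu (2006) modified the Solodov–Svaiter method for monotone equations by adding a second half-space to the projection region. We determine how accurately their projection must be computed. For Lipschitz monotone mappings, bounded iteration matrices and initial distance at most one, errors of size $\exp(-C\varepsilon^{-2})$ allow the residual to reach $\varepsilon$. This order is sharp: on a linear system in $R^6$, with suitably chosen bounded iteration matrices, a single error of size at most $\exp(-c\varepsilon^{-2})$ keeps every residual above $\varepsilon$ and drives the iterates to infinity. The original method tolerates errors of order $\varepsilon^2$. For $F(x)=x$ in dimension at least two, with the exact Jacobian and independent Gaussian errors of nonincreasing variance, we give a necessary and sufficient condition for almost sure convergence. No polynomial rate of decay satisfies it.

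**AMS Subject Classification:** 65H10, 65G50, 47H05

**Key Words:** monotone equations, projection, error propagation, lower bound

## 1. Introduction

Let $F:R^n\to R^n$ be monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. We are concerned with the system

$$F(x)=0. \tag{1.1}$$

The method of Solodov and Svaiter [7] uses a regularized Newton step and a linesearch to find a half-space that contains the solutions but not the current iterate, and projects onto it. Wang and Liu [9] intersect this half-space with a second one, determined by the previous step. They prove global convergence and observe that, from a given iterate, their step ends at least as close to the solution set as the step of [7]. A closely related device is the modified subgradient direction of Camerini, Fratta and Maffioli [2].

The results of [9] assume exact projections, and it is natural to try to remove this assumption. Many Fejér monotone methods tolerate summable errors (see [3], [8]), and the two-subspace Kaczmarz method converges in expectation up to a level proportional to the noise [6]. Memory can make errors accumulate, but for the fast gradient method this accumulation is only linear in the number of steps [4]. We know of no earlier error analysis of the algorithm in [9].

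We show how far such an extension can go. Suppose that each projection has an error of norm at most $\delta$, and that we want $\|F(x^k)\|\le\varepsilon$. Under the assumptions below, a precision $\log(1/\delta)=O(\log(1/\varepsilon))$ suffices for the method of [7]. For the algorithm of [9], the precision needed in the worst case is

$$\log(1/\delta)=\Theta(\varepsilon^{-2})$$

(Theorems 3.1 and 3.2). Here the initial distance is at most one, $L$ is a sufficiently large constant, and the worst case is taken over both the problem and the admissible matrices $G_k$.

Instability also occurs without adversarial choices. For $F(x)=x$ and $n\ge2$, with the exact Jacobian, Theorem 4.1 determines which nonincreasing levels of Gaussian errors preserve convergence. Errors of size $k^{-p}$ make the iterates almost surely unbounded, however large $p$ is.

Our standing assumptions are:

(A1) system (1.1) has a solution $x^*$;

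(A2) $F$ is monotone and Lipschitz continuous with constant $L$;

(A3) the matrices in Algorithm 2.1 satisfy $\|G_k\|\le L$.

We write $P_\Omega[x]$ for the point of a nonempty closed convex set $\Omega$ nearest to $x$, and $a_+=\max\{a,0\}$. We use the following standard optimality condition.

**Lemma 1.1.** *Let $\Omega$ be an intersection of finitely many closed half-spaces, and let $z\in\Omega$. If $x-z$ is a nonnegative combination of the outer normals of those half-spaces whose boundaries contain $z$, then $z=P_\Omega[x]$.*

## 2. The Perturbed Algorithm

The following is the algorithm of [9] with an error $e^k$ added in the last step. The point $x^{-1}$ is not specified in [9]. We take $x^{-1}=x^0$, so that $H_0^2=R^n$.

**Algorithm 2.1.** *Step 0.* Fix $\sigma\in[0,1)$, $\lambda,\beta\in(0,1)$, $\bar\mu\ge1/(\lambda(1-\sigma))$ and $x^{-1}=x^0\in R^n$. Put $k=0$.

*Step 1.* Stop if $F(x^k)=0$.

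*Step 2.* Take $\mu_k\in[1/(\lambda(1-\sigma)),\bar\mu]$ and a positive semidefinite $G_k$, and find $\bar x^k$ with

$$F(x^k)+(G_k+\mu_kI)(\bar x^k-x^k)=r^k,\qquad \|r^k\|\le\sigma\|x^k-\bar x^k\|.$$

*Step 3.* Let $t_k$ be the largest of $1,\beta,\beta^2,\dots$ for which $y^k=x^k+t_k(\bar x^k-x^k)$ satisfies

$$\langle F(y^k),x^k-\bar x^k\rangle\ge\lambda(1-\sigma)\mu_k\|x^k-\bar x^k\|^2. \tag{2.1}$$

*Step 4.* With $w^k=x^k-x^{k-1}$, let

$$H_k^1=\{x\mid\langle F(y^k),x-y^k\rangle\le0\},\qquad H_k^2=\{x\mid\langle w^k,x-x^k\rangle\ge0\},$$

$$\hat x^{k+1}=P_{H_k^1\cap H_k^2}[x^k],\qquad x^{k+1}=\hat x^{k+1}+e^k.$$

Increase $k$ by one and return to Step 1.

We say that the algorithm *breaks down* if $H_k^1\cap H_k^2$ is empty. Omitting $H_k^2$ gives the projection step of [7], and we call the resulting method the *basic algorithm*. Note that $\mu_k>1$. Put

$$\nu^k=\frac{F(y^k)}{\|F(y^k)\|},\qquad d_k=\langle\nu^k,x^k-y^k\rangle,\qquad p^k=x^k-\hat x^{k+1}.$$

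The next two lemmas are of a familiar kind (compare [7] and [1], respectively).

**Lemma 2.1.** *Under (A2) and (A3), Step 3 terminates and $d_k\ge\kappa\|F(x^k)\|$, where $\kappa\in(0,1]$ depends only on $L$ and the parameters in Step 0.*

*Proof.* Let $u=x^k-\bar x^k$ and $M=2L+\bar\mu+1$. Step 2 gives

$$\|F(x^k)\|\le(M-L)\|u\|,\qquad \langle F(x^k),u\rangle\ge(1-\sigma)\mu_k\|u\|^2.$$

Hence (2.1) holds for every stepsize $t$ with $tL\le1-\lambda$, and $t_k\ge t_*:=\min\{1,\beta(1-\lambda)/L\}$. Now $\langle F(y^k),x^k-y^k\rangle\ge t_*\|u\|^2$ and $\|F(y^k)\|\le M\|u\|$, so we may take $\kappa=t_*/M^2$. □

If $\langle\nu^k,w^k\rangle>0$, let $\tau_k$ be the cotangent of the angle between $\nu^k$ and $w^k$. Otherwise let $\tau_k=0$.

**Lemma 2.2.** *The algorithm breaks down at iteration $k$ only if $w^k$ is a positive multiple of $\nu^k$. In every other case $\langle p^k,\nu^k\rangle=d_k$, $\tau_k\langle p^k,w^k\rangle=0$, and*

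$$\|p^k\|=d_k\sqrt{1+\tau_k^2},\qquad \frac{p^k}{\|p^k\|}=\sqrt{1+\tau_k^2}\;\nu^k-\tau_k\frac{w^k}{\|w^k\|}, \tag{2.2}$$

*where the last term is omitted if $\tau_k=0$.*

*Proof.* If $\tau_k=0$, then $P_{H_k^1}[x^k]=x^k-d_k\nu^k$ lies in $H_k^2$. If $0<\tau_k<\infty$, the vector $p$ defined by (2.2) satisfies $\langle p,\nu^k\rangle=d_k$ and $\langle p,w^k\rangle=0$. Thus $x^k-p$ lies on both boundaries, and Lemma 1.1 applies. □

Formula (2.2) is the source of the instability. If $H_k^2$ misses the solution, the next half-space can miss it by $\tau_k$ times as much. Here is the simplest case.

**Example 2.1.** On $R^2\times R^2$, consider the monotone mapping $F(f,g)=\mu(f-ag,af)$, where $a^2/(1+a^2)\ge\lambda(1-\sigma)$. Take $G_k=0$, $r^k=0$ and $\mu_k=\mu$. At $x^k=(f,0)$ we get $y^k=(0,-af)$ and $H_k^1=\{x\mid\langle x^k,x\rangle\le0\}$. So if $x^0\ne0$ lies in the plane $g=0$, then $\hat x^1$ is the solution $0$.

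Choose an arbitrarily small $e^0$ in this plane, making an angle in $(0,\pi/4)$ with $e^0-x^0$, and let all later errors vanish. Then $\tau_1>1$. For $k\ge1$, Lemma 2.2 gives $x^{k+1}\perp x^k$ and $\|x^{k+1}\|=\tau_k\|x^k\|$, whence $\tau_{k+1}=\tau_k$. Therefore $\|x^k\|=\tau_1^{k-1}\|e^0\|\to\infty$.

**Remark 2.1.** In this example a test on the residual would stop the run at $x^1$. The lower bound of the next section has to defeat such a test, using an error exponentially smaller than every residual in the run.

## 3. The Required Precision

We begin with the positive result.

**Theorem 3.1.** *Suppose that (A1)–(A3) hold and $\|x^0-x^*\|\le1$. There is a constant $C$, depending only on $L$ and the parameters in Step 0, such that the following statements hold for $0<\varepsilon\le1$.*

(1) *If $\|e^k\|\le\exp(-C\varepsilon^{-2})$ for all $k$, then Algorithm 2.1 reaches, without breaking down, an iterate with $\|F(x^k)\|\le\varepsilon$ and $k\le C\varepsilon^{-2}$.*

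(2) *For the basic algorithm, the same conclusion holds if $\|e^k\|\le\varepsilon^2/C$ for all $k$.*

*Proof.* Translate so that $x^*=0$. Put $\eta=\kappa\varepsilon$ and $N=\lfloor10/\eta^2\rfloor+1$. Suppose that every iterate produced with $k<N$ has residual greater than $\varepsilon$, so that $d_k\ge\eta$. By monotonicity, $\langle\nu^k,y^k\rangle\ge0$.

(1) For large $C$, the errors are bounded by

$$\delta=\frac{\eta^2}{20N}\exp(-10/\eta^2).$$

Let $b_k$ be the distance from $0$ to $H_k^2$. Thus $b_0=0$, and $b_k=\langle w^k,x^k\rangle_+/\|w^k\|$ if $w^k\ne0$. We prove by induction that $b_k\le\eta/4$. Assume this up to an index $k<N$.

A breakdown at iteration $k$ would give $b_k\ge\langle\nu^k,x^k\rangle\ge d_k\ge\eta$, so none occurs. By Lemma 2.2, we have $\langle\nu^k,\hat x^{k+1}\rangle=\langle\nu^k,y^k\rangle\ge0$ and $\tau_k\langle w^k,\hat x^{k+1}\rangle=\tau_k\langle w^k,x^k\rangle$. Hence (2.2) gives

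$$-\frac{\langle p^k,\hat x^{k+1}\rangle}{\|p^k\|}\le\tau_kb_k,\qquad \tau_k\le\frac{\|p^k\|}{\eta}. \tag{3.1}$$

Expanding $\|\hat x^{k+1}+p^k\|^2$, we obtain

$$\|\hat x^{k+1}\|^2\le\|x^k\|^2-\tfrac12\|p^k\|^2. \tag{3.2}$$

The same holds at all earlier indices. Since $N\delta\le1$, the points $x^j$ and $\hat x^j$ with $j\le k+1$ have norm at most $2$, and $\|x^j\|^2\le\|\hat x^j\|^2+4\delta$. Summing (3.2) yields

$$\sum_{j=0}^k\|p^j\|^2\le2(1+4N\delta)\le10. \tag{3.3}$$

Next, $w^{k+1}=-p^k+e^k\ne0$, and the unit vectors along $w^{k+1}$ and $-p^k$ differ by at most $2\delta/\eta$. So (3.1) implies

$$b_{k+1}\le\tau_kb_k+5\delta/\eta,$$

and likewise at earlier indices. Because $\tau\le\exp(\tau^2)$, (3.1) and (3.3) show that any product of the $\tau_j$ over distinct indices $j\le k$ is at most $\exp(10/\eta^2)$. Therefore

$$b_{k+1}\le5N\delta\eta^{-1}\exp(10/\eta^2)=\eta/4,$$

which completes the induction. For $k=N-1$, (3.3) gives $N\eta^2\le10$, a contradiction.

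(2) For the basic algorithm, $0\in H_k^1$ implies (3.2) directly. The derivation of (3.3) then needs only $\|e^k\|\le1/N$, and gives the same contradiction. □

For the lower bound we first prescribe the iterates and trial points, and then recover the matrices $G_k$ by the following lemma. From now on $\mu_k=\mu$ is any fixed admissible value, and $r^k=0$.

**Lemma 3.1.** *Let $B$ be skew-symmetric with $\|B\|\le1$. Let $K\ge1$, $\Lambda=2\mu K^3$ and $F(x)=\Lambda Bx$. Suppose that $x,y\in R^n$ and $h>0$ satisfy*

$$\|x-y\|\le Kh,\qquad\|By\|\le Kh,\qquad\langle By,x\rangle\ge h^2/K. \tag{3.4}$$

*Then there is a symmetric positive semidefinite $G$ with $\|G\|\le(2\Lambda+\mu)^2/\mu$ for which Steps 2 and 3, started at $x$, return $y$. The first half-space is $\{z\mid\langle By,z\rangle\le0\}$, and both $\|F(x)\|$ and $\|F(y)\|$ exceed $2h$.*

*Proof.* Let $u=x-y$. By skew-symmetry,

$$\langle F(x),u\rangle=\langle F(y),u\rangle=\Lambda\langle By,x\rangle\ge2\mu K^2h^2\ge2\mu\|u\|^2. \tag{3.5}$$

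Since $\|u\|\le Kh$, both residuals are at least $2\mu Kh>2h$.

The vector $a=F(x)-\mu u$ satisfies $\langle a,u\rangle\ge\mu K^2h^2$ and $\|a\|\le(2\Lambda+\mu)Kh$. Thus $G=aa^\top/\langle a,u\rangle$ has the stated bound, and $(G+\mu I)u=F(x)$. Step 2 therefore returns $y$, and by (3.5) the stepsize $1$ is accepted. The form of the half-space follows from $\langle By,y\rangle=0$. □

We can now prove the main result.

**Theorem 3.2.** *There is a constant $L$, depending only on $\mu$, with the following property. For every sufficiently small $\varepsilon>0$, there exist a nonsingular skew-symmetric $A\in R^{6\times6}$ with $\|A\|\le L$, symmetric positive semidefinite matrices $G_k$ with $\|G_k\|\le L$, a point $x^0$ with $\|x^0\|\le1$, and errors*

$$\|e^0\|\le2^{-1/(10\varepsilon^2)},\qquad e^k=0\quad(k\ge1),$$

*such that Algorithm 2.1 for $F(x)=Ax$ never breaks down, and*

$$\|F(x^k)\|>\varepsilon,\quad\|F(y^k)\|>\varepsilon\quad(k\ge0),\qquad\lim_{k\to\infty}\|x^k\|=\infty.$$

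*Proof.* Identify $R^6$ with $\mathbb C\times R^4$, equipped with the real inner product. Let

$$B(s,f)=(i\varepsilon s,Jf),$$

where $J$ is an orthogonal skew-symmetric matrix of order four. Put $N=\lfloor1/(10\varepsilon^2)\rfloor$ and

$$v_k=\varepsilon^22^{k-N}\quad(1\le k\le N),\qquad v_k=4^{k-N-1}\quad(k>N).$$

We shall construct points $x^k=(s_k,f_k)$ whose differences $w^k=x^k-x^{k-1}$ satisfy

$$\langle w^k,x^k\rangle=v_k,\qquad\langle w^{k+1},w^k\rangle=0\qquad(k\ge1). \tag{3.6}$$

Thus $v_k$ is the amount by which the solution $0$ violates the inequality defining $H_k^2$. All constants in $O(\cdot)$ below are absolute.

*The first component.* Let $\rho_N=1$, and define backwards

$$\rho_{k-1}=\frac{1}{\cos\varepsilon}\Big(\rho_k+\frac{\varepsilon^2-v_k}{\rho_k}\Big)\qquad(k=N,\dots,1).$$

Then $\rho_k\le\rho_{k-1}\le(1+2\varepsilon^2)\rho_k$, so $1\le\rho_k^2\le\exp(2/5)<3/2$. Put $s_k=\rho_k\exp(ik\varepsilon)$ for $0\le k\le N$. For $1\le k\le N$ we have

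$$\langle s_k-s_{k-1},s_k\rangle=v_k-\varepsilon^2, \tag{3.7}$$

$$s_k-s_{k-1}=i\varepsilon s_k+O(\varepsilon^2)=i\varepsilon s_{k-1}+O(\varepsilon^2). \tag{3.8}$$

For $1\le k<N$, define $\alpha_k$ by

$$\langle s_{k+1}-s_k,s_k-s_{k-1}\rangle=(1+\alpha_k)\varepsilon^2. \tag{3.9}$$

By (3.8), $\alpha_k=\rho_k^2-1+O(\varepsilon)$. Hence $|\alpha_k|\le1$ for small $\varepsilon$.

*The second component.* Choose $f_0,\dots,f_N\in R^4$ such that, whenever the indices are in range,

$$\|f_k\|^2=4^{-k}+\varepsilon^2,\qquad\langle f_{k-1},f_k\rangle=4^{-k},\qquad\langle f_{k-1},f_{k+1}\rangle=4^{-k-1}+\alpha_k\varepsilon^2.$$

To see that this is possible, note that the prescribed Gram matrix of $f_{k-1},f_k,f_{k+1}$ is

$$4^{-k-1}\begin{pmatrix}16&4&1\\4&4&1\\1&1&1\end{pmatrix}+\varepsilon^2\begin{pmatrix}1&0&\alpha_k\\0&1&0\\\alpha_k&0&1\end{pmatrix}.$$

It is positive semidefinite, so some triple in $R^4$ realizes it. An orthogonal map carries the first two vectors of that triple to the already chosen $f_{k-1},f_k$, and the image of the third is $f_{k+1}$.

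These inner products give

$$\langle f_k-f_{k-1},f_k\rangle=\varepsilon^2,\qquad\langle f_{k+1}-f_k,f_k-f_{k-1}\rangle=-(1+\alpha_k)\varepsilon^2.$$

Together with (3.7) and (3.9), they prove the first identity of (3.6) for $k\le N$ and the second for $k<N$. They also give

$$\|f_{k+1}-f_k\|^2=\tfrac34\,4^{-k}+2\varepsilon^2\qquad(0\le k<N). \tag{3.10}$$

For $k\ge N$, let $s_{k+1}=s_N$, and obtain $f_{k+1}$ by adding to $f_k$ a vector of length $2^{k-N}$ orthogonal to $f_k$ and $f_{k-1}$. Then (3.6) holds for all $k\ge1$.

Write $h_k=\|f_k\|$. Then $h_k\ge\varepsilon$ and $h_k\to\infty$. Since $4^{-N}\le\varepsilon^2$ for small $\varepsilon$, we also have

$$v_k\le h_k^2\le2v_k\qquad(k\ge N). \tag{3.11}$$

*The trial points.* Define $y^k$ by

$$By^0=-w^1,\qquad By^k=c_k\Big(w^k-\frac{v_k}{v_{k+1}}w^{k+1}\Big)\quad(k\ge1), \tag{3.12}$$

where $c_k=2$ for $k<N$ and $c_k=1$ for $k\ge N$. By (3.6),

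$$\langle By^k,x^{k+1}\rangle=0\qquad(k\ge1). \tag{3.13}$$

Using (3.6) and (3.8), we obtain the following values.

| Index | $By^k$ | $\langle By^k,x^k\rangle$ | First component of $x^k-y^k$ |
|---|---|---|---|
| $k=0$ | $-w^1$ | $\Vert w^1\Vert^2-v_1$ | $O(1)$ |
| $1\le k<N$ | $2w^k-w^{k+1}$ | $\Vert w^{k+1}\Vert^2$ | $O(\varepsilon)$ |
| $k=N$ | $w^N-\varepsilon^2w^{N+1}$ | $v_N$ | $O(\varepsilon)$ |
| $k>N$ | $w^k-\frac14w^{k+1}$ | $v_k$ | $s_N$ |

By (3.8), (3.10) and (3.11), every row has $\|By^k\|=O(h_k)$ and $\langle By^k,x^k\rangle\ge h_k^2/2$. The last column is $O(h_k)$, since $h_k\ge1$ in the first and last rows. The second component of $x^k-y^k$ has norm at most $h_k+\|By^k\|$, because $J$ is orthogonal.

Hence $(x^k,y^k,h_k)$ satisfies (3.4) with an absolute constant $K$. Lemma 3.1 supplies $A=\Lambda B$, the matrices $G_k$, and $L=(2\Lambda+\mu)^2/\mu$. All residuals at $x^k$ and $y^k$ exceed $2\varepsilon$.

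*The projections.* Let $k\ge1$. By (3.13) and (3.6), $x^{k+1}$ lies on the boundaries of both $H_k^1$ and $H_k^2$. By (3.12), $x^k-x^{k+1}$ is a positive combination of their outer normals $By^k$ and $-w^k$. So $x^{k+1}$ is the exact projection by Lemma 1.1, and $e^k=0$.

For $k=0$, the projection of $x^0$ onto $\{z\mid\langle w^1,z\rangle\ge0\}$ is $x^1-v_1w^1/\|w^1\|^2$. Thus

$$e^0=\frac{v_1w^1}{\|w^1\|^2},\qquad\|e^0\|\le2v_1\le2^{-N}.$$

Finally, $\|x^0\|<2$. Since $F$ is linear, dividing all $x^k$, $y^k$ and $e^0$ by two gives another run with the same matrices. This run has all the stated properties. □

**Remark 3.1.** The only error in this run is that the first step is too long by an exponentially small fraction. With the same $A$, $G_k$ and $x^0$, Theorem 3.1 shows that the residual reaches $\varepsilon$ in $O(\varepsilon^{-2})$ iterations if either the error or the second half-space is removed.

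## 4. Convergence under Random Errors

The matrices and the error in Theorem 3.2 were chosen to cause failure. We now take $F(x)=x$ on $R^n$ with $n\ge2$, the exact Jacobian $G_k=I$, and any $x^0\ne0$. As before, $\mu_k=\mu$ and $r^k=0$. The errors are

$$e^k=\delta_k\xi^k,\qquad1\ge\delta_0\ge\delta_1\ge\dots>0,$$

where the $\delta_k$ are deterministic and the $\xi^k$ are independent standard normal vectors. Let $\mathcal F_k$ be the $\sigma$-field generated by $\xi^0,\dots,\xi^{k-1}$, and put

$$\theta=\frac1{1+\mu}<\frac12,\qquad\ell=\log(1+\mu),\qquad m=n-1,\qquad q=1-\frac\theta2.$$

Constants in this section may depend on $n,\mu,x^0,\delta_0$, but not on $k$.

Steps 2 and 3 give $y^k=(1-\theta)x^k$. Almost surely no two consecutive iterates are linearly dependent, so the algorithm neither stops nor breaks down. By Lemma 2.2, $\hat x^{k+1}$ is the sum of $(1-\theta)x^k$ and a vector orthogonal to $x^k$ of length $\theta\tau_k\|x^k\|$. Write

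$$x^{k+1}=a_kx^k+\|x^k\|z^k,\quad z^k\perp x^k,\qquad\eta_k=\|e^k\|/\|x^k\|.$$

Then

$$|a_k-(1-\theta)|\le\eta_k,\qquad\big|\|z^k\|-\theta\tau_k\big|\le\eta_k. \tag{4.1}$$

We have $\tau_0=0$, and computing the angle between $w^{k+1}$ and $x^{k+1}$ gives

$$\tau_{k+1}=\Big(\|z^k\|+\frac{a_k(a_k-1)}{\|z^k\|}\Big)_+. \tag{4.2}$$

**Lemma 4.1.** *Let $Y_k=\max\{1,\|\xi^k\|,\tau_k,\tau_{k+1}\}$. Then $\Pr(Y_k>T)\le CT^{-m}$ for all $k$ and all $T>0$.*

*Proof.* By (4.1) and (4.2),

$$\tau_{k+1}\le\theta\tau_k+Z_k,\qquad Z_k:=\eta_k+\frac{(a_k(a_k-1))_+}{\|z^k\|}.$$

Condition on $\mathcal F_k$ and put $s=\delta_k/\|x^k\|$. Then $a_k=1-\theta+s\zeta$ with $\zeta$ standard normal, so $(a_k(a_k-1))_+\le s|\zeta|(1+s|\zeta|)$. Independently of $\zeta$, the vector $z^k$ is Gaussian with covariance $s^2I$ in a space of dimension $m$. Hence $\|z^k\|\le t$ has conditional probability at most $C(t/s)^m$. Applying Markov's inequality to $\eta_k^m$ as well, we get

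$$\Pr(Z_k>T\mid\mathcal F_k)\le C(1+s^m)T^{-m}.$$

For $k\ge1$, we have $s\le\delta_{k-1}/\|x^k\|$, and $x^k/\delta_{k-1}$ has a density bounded by $1$. Since $\|x\|^{-m}$ is integrable near $0$ in $R^n$, the expectation of $s^m$ is bounded. Thus $\Pr(Z_k>T)\le CT^{-m}$.

Finally, $\tau_k\le\sum_{i<k}\theta^iZ_{k-1-i}$. So $\tau_k>T$ forces $Z_{k-1-i}>(1-\sqrt\theta)\theta^{-i/2}T$ for some $i$. Summing over $i$ proves the bound for $\tau_k$, and hence for $Y_k$. □

**Lemma 4.2.** *There is a constant $C_1>0$ such that, with $W_j=\exp\big((\log Y_j+C_1)^2/(2\ell)\big)$,*

$$\|x^k\|\le\max\Big\{q^k\|x^0\|,\ \max_{j<k}q^{k-j}\delta_jW_j\Big\}.$$

*Proof.* Call an index $i$ *quiet* if $\eta_i\le\theta/4$. For such an index $0<a_i<1$, and

$$\tau_{i+1}\le\theta\tau_i+\theta/4,\qquad\|x^{i+1}\|\le(1-3\theta/4+\theta\tau_i)\|x^i\|.$$

If all $i<k$ are quiet, then $\tau_i\le1/4$ for these $i$, and $\|x^k\|\le q^k\|x^0\|$.

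Otherwise, let $j<k$ be the last index that is not quiet. Then $\|x^j\|\le4\delta_jY_j/\theta$, so

$$\|x^{j+1}\|\le Y_j\|x^j\|+\|e^j\|\le5\delta_jY_j^2/\theta.$$

For $0\le i<k-j-1$ we have $\tau_{j+1+i}\le\theta^iY_j+1/4$. The corresponding step therefore multiplies the norm by at most $q+\theta^{i+1}Y_j\le q(1+\theta^iY_j)$. Since $\log(1+t)\le(\log t)_++\min\{t,1/t\}$,

$$\sum_{i\ge0}\log(1+\theta^iY_j)\le\frac{(\log Y_j)^2}{2\ell}+\log Y_j+4.$$

These estimates give $\|x^k\|\le q^{k-j}\delta_jW_j$ when $C_1$ is large enough. □

We also use two theorems of Lévy (see [5], Chapter 4). The conditional Borel–Cantelli lemma says that, if $E_k\in\mathcal F_{k+1}$, then almost surely infinitely many $E_k$ occur on the event $\sum_k\Pr(E_k\mid\mathcal F_k)=\infty$. The zero-one law says that $\Pr(U\mid\mathcal F_k)\to\mathbf 1_U$ almost surely for every event $U$ determined by the sequence $\{\xi^k\}$.

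**Theorem 4.1.** *In the setting of this section, if*

$$\sum_{k=0}^\infty\exp\Big(-(n-1)\sqrt{2\log(1+\mu)\log(1/\delta_k)}\Big)<\infty, \tag{4.3}$$

*then $x^k\to0$ almost surely. If the series diverges, then $\{x^k\}$ is almost surely unbounded.*

*Proof.* Put $u_k=\log(1/\delta_k)$, and let $\phi_k=\exp(-m\sqrt{2\ell u_k})$ be the terms of (4.3).

Suppose first that $\sum\phi_k<\infty$, so that $u_k\to\infty$. By Lemma 4.1,

$$\Pr\big(\log Y_j+C_1>\sqrt{2\ell u_j}-1\big)\le C\phi_j.$$

Almost surely only finitely many of these events occur. For all other $j$,

$$\log(\delta_jW_j)\le\frac{1-2\sqrt{2\ell u_j}}{2\ell}.$$

Hence $\delta_jW_j\to0$, and Lemma 4.2 gives $x^k\to0$.

Now suppose that $\sum\phi_k=\infty$. We argue in three steps.

(1) *The iterates are often of the size of the errors.* Let $\gamma=\frac12\log(1/q)$. Call $k$ *regular* if $u_k\le u_j+\gamma(k-j)$ for all $j\le k$. The sequence

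$$\tilde u_k=\min_{j\le k}\{u_j+\gamma(k-j)\}$$

satisfies $\tilde u_k=\min\{u_k,\tilde u_{k-1}+\gamma\}$. It is nonnegative and nondecreasing, and it increases by $\gamma$ at each irregular index. So the $i$-th irregular index has $u_k\ge i\gamma$, and the sum of $\phi_k$ over the irregular indices is finite. The sum over the regular indices therefore diverges.

For regular $k$, Lemma 4.2 gives

$$\|x^k\|/\delta_k\le\max\Big\{\|x^0\|/\delta_0,\ \max_{j<k}\exp(-\gamma(k-j))W_j\Big\}.$$

By Lemma 4.1, for $R\ge\max\{1,\|x^0\|/\delta_0\}$ the event $B_k=\{\|x^k\|\le R\delta_k,\ \tau_k\le R\}$ fails with probability at most

$$\psi(R):=CR^{-m}+C\sum_{i\ge1}\exp\big(-m\sqrt{2\ell(\log R+\gamma i)}\big),$$

and $\psi(R)\to0$ as $R\to\infty$.

Consider the ratio of $\sum\phi_k(1-\mathbf 1_{B_k})$ to $\sum\phi_k$, with both sums over the regular $k\le K$. Its expectation is at most $\psi(R)$, and it tends to $1$ as $K\to\infty$ wherever $\sum_k\phi_k\mathbf 1_{B_k}<\infty$. By Fatou's lemma,

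$$\Pr\Big(\sum_k\phi_k\mathbf 1_{B_k}=\infty\Big)\ge1-\psi(R). \tag{4.4}$$

(2) *The two half-spaces are infinitely often nearly opposite.* Fix an integer $i_0\ge1$, and put

$$N_k=\big\lceil\sqrt{2u_k/\ell}\,\big\rceil+i_0,\qquad T_k=5\theta^{-N_k},\qquad E_k=\{\|x^{k+1}\|\ge\delta_k,\ \tau_{k+1}\ge T_k\}.$$

On $B_k$, consider the cylinder of points whose coordinate along $x^k/\|x^k\|$ lies in $[2R\delta_k,3R\delta_k]$ and whose orthogonal component has norm at most $\delta_k/T_k$. If $x^{k+1}$ lies in this cylinder, then $a_k\ge2$ and $a_k/\|z^k\|\ge T_k$, so $E_k$ occurs by (4.2).

On $B_k$ we also have $\|\hat x^{k+1}\|\le R^2\delta_k$. The conditional density of $x^{k+1}/\delta_k$ on the rescaled cylinder is thus bounded below independently of $k$. Consequently,

$$\Pr(E_k\mid\mathcal F_k)\ge c\,T_k^{-m}\mathbf 1_{B_k}\ge c'\phi_k\mathbf 1_{B_k},$$

where $c,c'>0$ may depend on $R$ and $i_0$. By (4.4) and the conditional Borel–Cantelli lemma, infinitely many $E_k$ occur with probability at least $1-\psi(R)$. The events $E_k$ do not depend on $R$, so this probability is one.

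(3) *Each such event can start a large excursion.* The event

$$D_k=\{\|\xi^{k+1+i}\|\le2^i\text{ for all }i\ge0\}$$

is independent of $\mathcal F_{k+1}$ and has a probability $p_0>0$ that does not depend on $k$. Write $N=N_k$. We claim that on $E_k\cap D_k$,

$$\|x^{k+1+i}\|\ge2^i\delta_k,\qquad\tau_{k+1+i}\ge5\theta^{i-N}-3\qquad(0\le i\le N).$$

This holds for $i=0$. Suppose that it holds for some $i<N$, and put $j=k+1+i$. Then $\eta_j\le1$, so (4.1) and $\theta<1/2$ give

$$\|z^j\|\ge5\theta^{i+1-N}-\tfrac52\ge2\theta^{i+1-N}\ge2. \tag{4.5}$$

Since $a_j(a_j-1)\ge-1/4$, (4.2) gives $\tau_{j+1}\ge\|z^j\|-1/2$. Also $\|x^{j+1}\|\ge\|z^j\|\,\|x^j\|$. This proves the claim.

Multiplying the bounds (4.5), we obtain

$$\|x^{k+1+N}\|\ge2^N\theta^{-N(N-1)/2}\delta_k\ge2^N\exp\big(\tfrac12\ell(N-1)^2-u_k\big)\ge2^{i_0}.$$

Thus $U=\{\sup_j\|x^j\|\ge2^{i_0}\}$ satisfies $\Pr(U\mid\mathcal F_{k+1})\ge p_0$ on $E_k$. By step (2) this happens infinitely often, almost surely, and the zero-one law gives $\Pr(U)=1$. Since $i_0$ is arbitrary, $\{x^k\}$ is almost surely unbounded. □

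**Remark 4.1.** For $\delta_k=\delta_0(k+1)^{-p}$, the series (4.3) diverges for every $p\ge0$ and every $\delta_0\in(0,1]$. For $\delta_k=\exp(-a\log^2(k+1))$ with $a>0$, the iterates converge almost surely exactly when

$$a>\frac{1}{2(n-1)^2\log(1+\mu)}.$$

On the same problem the basic algorithm is $x^{k+1}=(1-\theta)x^k+e^k$, which converges to the solution whenever $e^k\to0$.
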